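\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\BB}{\mathcal B}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D_n}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Posterior contraction rates in sparse non-linear mixed-effects models with an unknown random-effects distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing contraction rates for sparse non-linear mixed-effects models concern additive Gaussian random effects, and the rate for the covariate effects rests on an assumed stability estimate. We study the model in which the random effects enter the non-linear curve and their distribution is unknown. The curve is analytic, of polynomial growth, and identifiable from finitely many common observation times. The residual variance is known, the signal is bounded, and the random-effects density and its gradient decay exponentially. A spike-and-slab prior is combined with a finite mixture prior. First, for log-concave covariates, we prove a Lipschitz stability estimate whenever the parameter derivatives of the curve are rational functions of its values, as in standard logistic and Emax models. The posterior then contracts at the rate of sparse linear regression, with a power of $\log n$ added to the sparsity. The same holds for independent binary covariates with polynomially small effects. Next, for the logistic curve with random inflection point, we show that the effect of a single binary covariate cannot be estimated at any polynomial rate. Finally, we determine the transition for this curve with one observation per individual. If a signal of order one is spread over $n^{o(1)}$ independent binary covariates with effects at most $\nu/\log\log n$, and $\log p=n^{o(1)}$, then the minimax rate is $n^{-\pi^2/(2\pi^2+\nu)+o(1)}$, and the posterior attains it.
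\end{abstract}

\section{Introduction}

The frequentist behaviour of spike-and-slab posteriors is well understood in sparse linear regression (Castillo et al., 2015), in linear models with nuisance parameters (Jeong and Ghosal, 2021) and in generalized linear models (Lee et al., 2024; Li and Lu, 2026). Much less is known for non-linear mixed-effects models. There, each individual follows a mechanistic curve whose parameters are the sum of a covariate effect and a random effect. Selection among many covariates, often genetic markers, has motivated several algorithms for these models (Naveau et al., 2022; Caillebotte et al., 2025; Martinelli et al., 2026).

Our starting point is the work of Naveau, Delattre and Sansonnet (2024). They treat the marginal model, in which Gaussian random effects are added outside the curve, and obtain the prediction rate $\sqrt{s_0\log(p)/n}$ for $s_0$ active coefficients among $p$. To transfer it to the coefficients, they assume a stability estimate of the kind used in non-linear inverse problems (Nickl, 2023). They check it for a one-parameter logistic curve with coefficients in a compact set. This leaves two questions. Can stability be derived from the form of the curve? And does the linear rate survive when the random effects are inside the curve and, as one can allow in linear regression, have an unspecified distribution $G$?

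Leaving $G$ unspecified has a long history in pharmacokinetics (Mallet, 1986; Davidian and Gallant, 1993), and the importance of its shape is debated (McCulloch and Neuhaus, 2011). In fixed dimension, nonparametric maximum likelihood is studied by Lai and Shih (2003), and by Butler and Louis (1997) for binary responses. Ishwaran (1999) shows that an unknown mixing distribution can destroy the information on a finite-dimensional parameter. In econometrics, Chamberlain (2010) identifies the special role of the logit link in binary panels, and Bonhomme (2012) and Arga\~naraz and Escanciano (2025) construct moment conditions that are free of $G$. Our covariates are constant within individuals, so $G$ can only be eliminated by comparing different individuals. We are not aware of published rates for this model when $p\geq n$ and $G$ is unknown.

We show that the answer depends on both the curve and the covariates. Under the regularity conditions of Section~\ref{sec:ass}, the results are as follows.
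\begin{itemize}
\item With log-concave covariates, the coefficient matrix is recovered up to a small square matrix factor at the linear rate, with $s_0$ increased by a power of $\log n$. If the sensitivities of the curve are rational functions of its values, the matrix itself is recovered at this rate. The latter conclusion also holds for independent binary covariates with polynomially small effects.
\item With one binary covariate and a logistic curve, no polynomial rate is attainable, whatever the fixed number of observation times.
\item For the logistic curve observed once, with independent binary covariates, a signal of order one and $s_0\log p=n^{o(1)}$, the transition occurs at effects of size $1/\log\log n$. We compute the exact minimax exponent across it.
\end{itemize}
Thus spreading a given signal over more markers can make its estimation polynomially faster.

Section~\ref{sec:model} presents the model, the prior and the assumptions. Section~\ref{sec:res} states the results and gives examples, and Section~\ref{sec:conc} concludes. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in the appendices.

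\paragraph{Notation}
The Euclidean norm is $|\cdot|$. A matrix $\beta$ has columns $\beta_j$, Frobenius norm $\|\beta\|_2$, largest absolute entry $\|\beta\|_\infty$ and $s_\beta$ non-zero entries. If $\xi\sim G$, then $G^x$ is the law of $x+\xi$. We write $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ for the Hellinger distance, $d_P$ for the Prokhorov distance, $N_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and $\ell(x)=1/(1+e^{-x})$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $p$ or $s_0$.

\section{Model description}\label{sec:model}

\subsection{Non-linear mixed-effects model}

We observe i.i.d.\ pairs $\DD=(V_i,Y_i)_{i\le n}$, with $V_i\in\R^p$, $p\ge n$, and
\begin{equation}\label{model}
Y_{ij}=f(\varphi_i,t_j)+\varepsilon_{ij},\quad 1\le j\le m,\qquad \varphi_i=\beta V_i+\xi_i\in\R^q .
\end{equation}
The variables $V_i$, $\xi_i\sim G$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2I_m)$ are independent. The curve $f$, the distinct times $t_j$, and $m,q,\sigma$ are fixed and known. The unknowns are $\beta\in\R^{q\times p}$ and $G$. The covariates are centred with covariance $\Sigma$, and the intercept is part of $G$. We set $\|\beta\|_\Sigma^2=\E|\beta V|^2$.

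Let $F(\varphi)=(f(\varphi,t_j))_{j\le m}$. Given $V=v$, the response has density $p_{G,\beta v}$, where
\[p_{G,x}(y)=\int N_\sigma\big(y-F(x+\xi)\big)\,dG(\xi).\]
The true parameter is $(\beta_0,G_0)$, with probability $\PP_0$ and expectation $\E_0$. For a candidate $(\beta,G)$ we write
\[e(v)=h(p_{G,\beta v},p_{G_0,\beta_0v}),\qquad H^2=\E\,e(V)^2 .\]
Thus $H$ is the Hellinger distance between the two laws of $(V,Y)$.

\begin{example}[logistic curve]
Let $q=m=1$ and $F=\ell$. Since $\ell'=\ell-\ell^2$,
\[\nabla_v\,\E[Y\mid V=v]=\beta^\top\,\E[Y-Y^2+\sigma^2\mid V=v].\]
This relation determines $\beta$ and does not involve $G$. The same differential equation underlies work on average marginal effects in logit panels (Davezies et al., 2021). With binary covariates the gradient is not observable and has to be interpolated.
\end{example}

\subsection{Prior specification}

For $\beta$ we use the prior of Naveau, Delattre and Sansonnet (2024). A size $s$ is drawn from a law $\pi_p$, a support of that size is drawn uniformly, and the non-zero entries are independent with density $\frac\lambda2e^{-\lambda|x|}$.

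Independently, $G=\sum_{l\le J}\omega_l\delta_{z_l}$, where $\Pi(J=j)\propto p^{-j}$ for $j\ge1$. Given $J$, the weights are uniform on the simplex, and the atoms are independent of them with independent standard Laplace coordinates. The prior depends neither on the true sparsity nor on the law of $V$.

\subsection{Assumptions}\label{sec:ass}

Throughout, $L$ is a fixed and sufficiently large constant.

\subsubsection{Assumptions on the non-linear model structure}

\begin{assumption}[Regularity]\label{a:reg}
For each $\varphi\in\R^q$, $F$ extends holomorphically to the complex ball of radius $L^{-1}(1+|\varphi|)^{-L}$ around $\varphi$, where it is bounded by $L(1+|\varphi|)^L$.
\end{assumption}

By Cauchy's inequalities, every derivative of $F$ has polynomial growth. No global Lipschitz condition is needed.

\begin{assumption}[Identifiability]\label{a:id}
For Lebesgue-almost every $\varphi$, $F(\varphi^{(k)})\to F(\varphi)$ implies $\varphi^{(k)}\to\varphi$.
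\end{assumption}

\begin{assumption}[Rational sensitivities]\label{a:rat}
There are polynomials $D$ and $Q_{jl}$ on $\R^m$ such that $D\circ F\not\equiv0$ and $D(F)\,\partial_lF_j=Q_{jl}(F)$ for all $j\le m$, $l\le q$.
\end{assumption}

These three conditions concern the noiseless curve only.

\begin{assumption}[True parameters]\label{a:true}
The law $G_0$ belongs to the set $\GG_0$ of laws with a Lipschitz density $g$ such that $g(\xi)+|\nabla g(\xi)|\le Le^{-|\xi|/L}$ almost everywhere. The matrix $\beta_0$ belongs to
$\BB_0=\{\beta: s_\beta\le s_0,\ \|\beta\|_\infty\le L,\ \|\beta\|_\Sigma\le L\}$. Moreover,
\[\epsilon_n:=\sqrt{(s_0+J_n)\log(p)/n}\longrightarrow0,\qquad J_n=(\log n)^\kappa,\]
where the constant $\kappa$ is fixed in the proof of Lemma~\ref{l:den}.
\end{assumption}

Any finite mixture of non-degenerate Gaussian laws lies in $\GG_0$ for $L$ large. By the Arzel\`a--Ascoli theorem, $\GG_0$ is compact for uniform convergence of densities, hence also in total variation.

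\subsubsection{Assumptions on the prior distributions}

\begin{assumption}\label{a:prior}
We have $p^{-L}\le\lambda\le L$ and, for some constants $A_1,\dots,A_4>0$,
$A_1p^{-A_3}\le\pi_p(s)/\pi_p(s-1)\le A_2p^{-A_4}$ for $1\le s\le qp$.
\end{assumption}

\subsubsection{Assumptions about the experimental design}

One of the following two assumptions is always in force.

\begin{assumption}[Continuous covariates]\label{a:cont}
The law of $V$ is log-concave and $\max_j\Sigma_{jj}\le L$.
\end{assumption}

\begin{assumption}[Binary covariates]\label{a:bin}
The coordinates of $V$ are independent centred Bernoulli variables with parameters in $[1/L,1-1/L]$.
\end{assumption}

The first allows Gaussian covariates with arbitrary correlations. Under the second, $\|\cdot\|_\Sigma$ and $\|\cdot\|_2$ are equivalent. In both cases there is $K\ge1$ such that, for all $\beta$, $x\in\R^q$ and $t>0$,
\begin{equation}\label{mom}
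\E|\beta V-x|^4\le K\big(\E|\beta V-x|^2\big)^2,\qquad \PP\big(|\beta V|>t\|\beta\|_\Sigma\big)\le Ke^{-t/K}.
\end{equation}
This follows from the exponential tails of log-concave laws (Lov\'asz and Vempala, 2007, Section~5) or from Hoeffding's inequality.

\section{Posterior contraction results}\label{sec:res}

\subsection{Support size control}

The first result controls the dimension and the law of the observations. It follows from the general theory of posterior contraction.

\begin{theorem}[Effective dimension and Hellinger rate]\label{t:hell}
Grant Assumptions~\ref{a:reg}, \ref{a:true}, \ref{a:prior}, and either \ref{a:cont} or \ref{a:bin}. There is $C_1>0$ such that
\[\sup_{\BB_0\times\GG_0}\E_0\,\Pi\big(s_\beta>C_1(s_0+J_n)\ \text{ or }\ H>C_1\epsilon_n\mid\DD\big)\longrightarrow0 .\]
\end{theorem}

\subsection{Posterior contraction rates}

The difficulty is to pass from $H$ to $\beta$. Recovering $G$ is a Gaussian deconvolution problem, so one cannot afford to estimate it first. The next theorem avoids this step. It places no sparsity, boundedness or smoothness restriction on the candidate $(\beta,G)$.

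\begin{theorem}[Stability]\label{t:stab}
Grant Assumptions~\ref{a:reg} and \ref{a:id}. The following bounds hold for all $(\beta_0,G_0)\in\BB_0\times\GG_0$, all $\beta\in\R^{q\times p}$ and all probability measures $G$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:cont}, $\min_{A\in\R^{q\times q}}\|A\beta-\beta_0\|_\Sigma\le CH$.
\item[(ii)] Under Assumptions~\ref{a:rat} and \ref{a:cont}, $\min\{1,\|\beta-\beta_0\|_\Sigma\}\le CH$.
\item[(iii)] Under Assumptions~\ref{a:rat} and \ref{a:bin}, $\min\{1,\|\beta-\beta_0\|_\Sigma\}\le C_k(H+\|\beta_0\|_\infty^k)$ for each integer $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Posterior contraction rate for $\beta$]\label{t:beta}
Grant Assumptions~\ref{a:reg}, \ref{a:id}, \ref{a:true} and \ref{a:prior}. Under Assumption~\ref{a:cont}, there is $C_2>0$ such that
\[\sup_{\BB_0\times\GG_0}\E_0\,\Pi\Big(\min_{A\in\R^{q\times q}}\|A\beta-\beta_0\|_\Sigma>C_2\epsilon_n\ \Big|\ \DD\Big)\longrightarrow0.\]
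Under Assumptions~\ref{a:rat} and \ref{a:cont}, there is $C_3>0$ such that
\begin{equation}\label{rate}
\sup_{\BB_0\times\GG_0}\E_0\,\Pi\big(\|\beta-\beta_0\|_\Sigma>C_3\epsilon_n\mid\DD\big)\longrightarrow0.
\end{equation}
Under Assumptions~\ref{a:rat} and \ref{a:bin}, for each $a>0$, \eqref{rate} holds with $C_3=C_3(a)$ and the supremum restricted to $\|\beta_0\|_\infty\le n^{-a}$.
\end{theorem}

If the eigenvalues of $\Sigma$ are bounded below, the first assertion implies that the posterior retains every covariate whose effect exceeds a large multiple of $\epsilon_n$. Recovery up to a matrix factor is in the spirit of Li and Duan (1989).

For standard Gaussian covariates, $s_0\ge J_n$ and $\log(p/s_0)\asymp\log p$, the rate in \eqref{rate} is minimax optimal. Indeed, it is the minimax rate in the linear model where the $\varphi_i$ are observed and $G_0$ is a known Gaussian law (Verzelen, 2012). The non-linearity, the measurement error and the unknown $G$ together then cost only a constant.

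Assumption~\ref{a:rat} cannot simply be deleted from Theorem~\ref{t:stab}(ii). The standard normal distribution function $\Phi$ satisfies Assumptions~\ref{a:reg} and \ref{a:id}, yet the following holds.

\begin{proposition}\label{p:probit}
Let $q=m=1$, $F=\Phi$, $G_0=\mathcal N(0,1)$, $\beta_0=(1,0,\dots,0)$, and let $V$ be uniform on $[-1,1]^p$. There are pairs $(\beta,G)$ with $\beta\to\beta_0$ along which $H/\|\beta-\beta_0\|_\Sigma\to0$.
\end{proposition}

\subsection{Exact exponent for binary covariates}

The need for small effects in the binary case is a feature of the statistical problem. We show this for the logistic curve with a random inflection point. The infima below are over all estimators.

\begin{theorem}[Phase transition]\label{t:sharp}
Let $q=1$ and $f(\varphi,t)=\ell(\varphi-t)$, and grant Assumption~\ref{a:bin}.
\begin{enumerate}
\item[(i)] Let $m$ be arbitrary, and fix $b\in(0,1]$ such that $t_j-t_l\notin b\mathbb Z$ for $j\neq l$. Let $\BB_b=\{(x,0,\dots,0):b/2\le x\le b\}$. There is $C>0$ such that
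\[\liminf_n\ \inf_{\hat\beta}\ \sup_{\BB_b\times\GG_0}\PP_0\big(\|\hat\beta-\beta_0\|_2>n^{-C/\log\log n}\big)\ge\tfrac12 .\]
\item[(ii)] Let $m=1$, $\nu>0$ and $b_n=\nu/\log\log n$. Suppose that $s_0\ge3b_n^{-2}$ and $s_0\log p=n^{o(1)}$, and put
\[\BB(\nu)=\{\beta:s_\beta\le s_0,\ \|\beta\|_\infty\le b_n,\ 1\le\|\beta\|_2\le2\},\qquad \gamma=\frac{\pi^2}{2\pi^2+\nu}.\]
Then, for every $\iota>0$,
\[\liminf_n\ \inf_{\hat\beta}\ \sup_{\BB(\nu)\times\GG_0}\PP_0\big(\|\hat\beta-\beta_0\|_2>n^{-\gamma-\iota}\big)\ge\tfrac12,\]
and, under Assumption~\ref{a:prior},
\[\sup_{\BB(\nu)\times\GG_0}\E_0\,\Pi\big(\|\beta-\beta_0\|_2>n^{-\gamma+\iota}\mid\DD\big)\longrightarrow0 .\]
\end{enumerate}
\end{theorem}

The exponent takes every value in $(0,1/2)$, and the posterior attains it without knowing $\nu$. It results from a balance between two errors. At each value of $\beta_0V$, the data give $k$ derivatives of the mean curve with error about $\sqrt{k!/n}$. The mean curve is holomorphic in a strip of half-width $\pi$, so interpolating between values at distance $b_n$ costs $e^{-\pi^2k/b_n}$.

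\subsection{Examples of non-linear mixed-effects models}

The following curves satisfy Assumptions~\ref{a:reg}--\ref{a:rat}. Assumption~\ref{a:reg} holds because $|\ell(z)|\le1$ for $|\Im z|\le\pi/2$.

\emph{One-parameter logistic curves.} Both $\ell(\varphi-t)$ and the curve $A/(1+e^{(t-t_0)\varphi})$ of Naveau, Delattre and Sansonnet (2024), with $t\ne t_0$, are strictly monotone in $\varphi$. Their derivative in $\varphi$ is a quadratic polynomial in $f$.

\emph{Three-parameter logistic growth.} Let $f=\varphi_1/(1+e^{\varphi_2+\varphi_3t})$, with $m\geq3$ and $t_2-t_1=t_3-t_2$. If $\varphi_1\varphi_3\ne0$ and $y_j=1/F_j$, then
\[r:=e^{\varphi_3(t_2-t_1)}=\frac{y_3-y_2}{y_2-y_1},\qquad\frac1{\varphi_1}=y_1-\frac{y_2-y_1}{r-1},\qquad e^{\varphi_2+\varphi_3t_1}=\varphi_1y_1-1 .\]
This gives Assumption~\ref{a:id} and shows that $\varphi_1$ is rational in $F$. Hence so are $\partial_1F_j=F_j/\varphi_1$, $\partial_2F_j=-F_j(1-F_j/\varphi_1)$ and $\partial_3F_j=t_j\partial_2F_j$. The parametrization matters: with the exponent $\varphi_2(t-\varphi_3)$, we claim only Assumptions~\ref{a:reg} and \ref{a:id}.

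\emph{Emax model.} Let $f=\varphi_1+\varphi_2t/(e^{\varphi_3}+t)$, with at least three positive doses. If $\varphi_2\ne0$, the ratio $(F_1-F_2)/(F_2-F_3)$ is a non-constant M\"obius function of $e^{\varphi_3}$. So $e^{\varphi_3}$, $\varphi_2$ and $\varphi_1$ are rational in $F$, and Assumptions~\ref{a:id} and \ref{a:rat} follow.

\section{Conclusion}\label{sec:conc}

For regular curves with rational sensitivities, the differential equations of the curve can replace a parametric assumption on the random effects, provided the covariates are log-concave, or independent and binary with polynomially small effects. For the logistic curve and a binary covariate of fixed effect, they cannot: no polynomial rate is attainable over $\GG_0$.

We have assumed a random design, common times and a known residual variance, and we have not addressed computation. The exact rate for curves such as $\Phi$ remains open. So do the exponent of Theorem~\ref{t:sharp}(ii) for $m>1$, and the case of a few large effects among many small ones.

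\section{Proofs of main theorems}\label{sec:proofs}

We write $\Delta=\beta-\beta_0$, $X=\beta V$ and $X_0=\beta_0V$. We fix $R$ so large that the event $\mathcal A=\{|X_0|\le R\}$ satisfies $\PP(\mathcal A^c)\le1/(8K)$ for all $\beta_0\in\BB_0$.

\subsection{Proof of Theorem~\ref{t:hell}}

Let $P_{\beta,G}$ be the law of $(V,Y)$, and let $\Lambda_n$ be the likelihood ratio with respect to the truth. Suppose that $G$ and $G'$ have the same number of atoms, and that all entries of $\beta$, $\beta'$ and of the atoms are bounded by $p^{L+2}$. The polynomial growth of the derivative of $F$ and \eqref{mom} give
\begin{equation}\label{lip}
\|P_{\beta,G}-P_{\beta',G'}\|_{L^1}\le\sum_l|\omega_l-\omega'_l|+p^C\Big(\|\beta-\beta'\|_\infty+\max_l|z_l-z'_l|\Big).
\end{equation}

\begin{lemma}\label{l:den}
Under the assumptions of Theorem~\ref{t:hell}, there is $C_0$ such that $\PP_0(\int\Lambda_n\,d\Pi\ge e^{-C_0n\epsilon_n^2})\to1$ uniformly on $\BB_0\times\GG_0$.
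\end{lemma}

Let $\bar J=\lceil C'(s_0+J_n)\rceil$. Let $\mathcal F_n$ be the set of parameters with $s_\beta\le\bar J$, $J\le\bar J$, and all entries of $\beta$ and of the atoms bounded by $p^{L+2}$. For $C'$ large, Assumption~\ref{a:prior} gives
\[\Pi(\mathcal F_n^c)\le Cp^{-c\bar J}+(q+1)\bar Je^{-p^2}\le e^{-(C_0+1)n\epsilon_n^2}.\]
By \eqref{lip}, $h^2\le\|\cdot\|_{L^1}$ and $\epsilon_n^2\geq1/p$, the set $\mathcal F_n$ is covered by $p^{C\bar J}\le e^{Cn\epsilon_n^2}$ Hellinger balls of radius $\epsilon_n$.

Under this entropy bound and for $C_1$ large, Theorem~7.1 of Ghosal et al.\ (2000) provides tests $\chi_n$ with $\E_0\chi_n\to0$ and type II error at most $e^{-(C_0+1)n\epsilon_n^2}$ on $\mathcal F_n\cap\{H>C_1\epsilon_n\}$. Fubini's theorem and Lemma~\ref{l:den} then yield
\[\E_0\,\Pi\big(\mathcal F_n^c\cup\{H>C_1\epsilon_n\}\mid\DD\big)\le\E_0\chi_n+o(1)+2e^{-n\epsilon_n^2}.\]
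All these bounds are uniform in the truth. \qed

\subsection{Proofs of Theorems~\ref{t:stab} and \ref{t:beta}}

The first lemma provides finitely many moments of the response that serve as coordinates for the covariate effect. Under Assumption~\ref{a:rat}, their derivatives are also moments of the response.

\begin{lemma}\label{l:coord}
Grant Assumptions~\ref{a:reg} and \ref{a:id}, and fix $R>0$ and $k\ge1$. There are a bounded smooth map $u:\R^q\to\R^d$ and a constant $C$ such that $M_G(x)=\int u(x+\xi)\,dG(\xi)$ has the following properties.
\begin{enumerate}
\item[(a)] For each $G_0\in\GG_0$ there is a smooth $\Psi:\R^d\to\R^q$, with derivatives up to order $k+1$ bounded by $C$, such that $\Psi(M_{G_0}(x))=x$ for $|x|\le R+1$.
\item[(b)] $|M_G(x)-M_{G'}(x')|\le Ch(p_{G,x},p_{G',x'})$ for all $G,G',x,x'$.
\item[(c)] If Assumption~\ref{a:rat} holds, the derivatives $\partial^\alpha M_G$, $|\alpha|\le k+1$, are bounded by $C$ and also satisfy (b).
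\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:weak}
Grant Assumptions~\ref{a:reg} and \ref{a:id}. Consider sequences $G$, $x$, $G_0\in\GG_0$ and bounded $x_0$. If $h(p_{G,x},p_{G_0,x_0})\to0$, then $d_P(G^x,G_0^{x_0})\to0$.
\end{lemma}

Define $w(x)=\Psi(M_G(x))-x$. On $\mathcal A$, properties (a) and (b) give
\begin{equation}\label{w0}
|w(X)+\Delta V|=|\Psi(M_G(X))-\Psi(M_{G_0}(X_0))|\le Ce(V).
\end{equation}
Now grant Assumption~\ref{a:rat}, and let $1\le|\alpha|\le k$. On $\mathcal A$, the map $\Psi\circ M_{G_0}$ is the identity near $X_0$. By the chain rule, $\partial^\alpha(\Psi\circ M_G)(x)$ is a Lipschitz function of the bounded vector $(\partial^{\alpha'}M_G(x))_{|\alpha'|\le k}$. Hence (c) gives
\begin{equation}\label{w1}
|\partial^\alpha w(X)|=|\partial^\alpha(\Psi\circ M_G)(X)-\partial^\alpha(\Psi\circ M_{G_0})(X_0)|\le Ce(V)\quad\text{on }\mathcal A.
\end{equation}
Moreover, the derivatives of $w$ of orders $1$ to $k+1$ are bounded everywhere. Thus $-\Delta V$ is close to a function of $X$ whose derivatives are small at $X$. In (ii) and (iii) we show that such a function is nearly constant.

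\begin{proof}[Proof of Theorem~\ref{t:stab}(i)]
By \eqref{w0} and Markov's inequality, $|X_0-\Psi(M_G(X))|\le CH$ with probability at least $3/4$. Write one coordinate of $X_0$ as $a^\top X+\varrho Z$, where $Z$ is centred, has variance one and is uncorrelated with $X$. It suffices to show that $\varrho\le CH$, so assume $\varrho>0$.

Let $\tilde X$ be $X$ standardized within its linear span. Then $(\tilde X,Z)$ is isotropic and log-concave in dimension at most $q+1$. Its density is therefore bounded by a constant depending only on $q$ (Lov\'asz and Vempala, 2007, Section~5). With probability at least $1/2$, we have $|\tilde X|\le2\sqrt q$ and $Z$ lies in an interval of length $CH/\varrho$ determined by $\tilde X$. Hence $1/2\le CH/\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stab}(ii)]
Write $(X,X_0)=(AZ,A_0Z)$, where $Z$ is isotropic and log-concave in dimension at most $2q$. Then $\|A\|_2=\|\beta\|_\Sigma$. The event $\mathcal A$ is a convex condition on $Z$. So the law of $Z$ given $\mathcal A$ is log-concave, and its second moment is at most $4q$.

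Every log-concave vector $Z'$ satisfies the Poincar\'e inequality $\operatorname{Var}\psi(Z')\le C\,\E|Z'|^2\,\E|\nabla\psi(Z')|^2$ with a universal $C$ (Bobkov, 1999). We apply it to the coordinates of $z\mapsto w(Az)$. By \eqref{w1}, there is $x\in\R^q$ with
\[\E\big[|w(X)-x|^2\one_{\mathcal A}\big]\le C\|\beta\|_\Sigma^2H^2 .\]
Since $V$ is centred, \eqref{mom}, Lemma~\ref{l:trunc} and \eqref{w0} now give
\[\|\Delta\|_\Sigma^2\le\E|\Delta V+x|^2\le2\,\E\big[|\Delta V+x|^2\one_{\mathcal A}\big]\le CH^2(1+\|\beta\|^2_\Sigma)\le CH^2(1+\|\Delta\|_\Sigma^2).\]
This implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stab}(iii)]
We first show that $\max_j|\Delta_j|\to0$ uniformly as $H\to0$. Flipping coordinate $j$ changes the probability of a value of $V$ by a factor at most $L$. So there are $v,v'$, differing only at $j$, with $|\beta_0v|\le R$ and $e(v)+e(v')\le CH$. Apply Lemma~\ref{l:weak} at $v$ and at $v'$. Since $d_P$ is translation invariant, $d_P(G_0^{\Delta_j},G_0)\to0$. The set $\GG_0$ is compact, and no probability measure is invariant under a non-zero translation. Hence $\Delta_j\to0$.

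Next, let $V^0,\dots,V^p$ be the stationary reversible chain that resamples one uniformly chosen coordinate at each step. Put $W=\Delta(V^p-V^0)$. Then
\[\E|W|^2=2\big(1-(1-1/p)^p\big)\|\Delta\|_\Sigma^2\ge\|\Delta\|_\Sigma^2,\qquad\E|W|^4\le16K\|\Delta\|_\Sigma^4 .\]
Let $\mathcal E=\{\max_t|\beta_0V^t|\le R\}$. Lemma~\ref{l:chain} with $d(v,v')=\beta_0(v'-v)$ gives $\PP(\mathcal E^c)\le CL^2/R^2$, with a universal $C$. We may thus choose $R$, before applying Lemma~\ref{l:coord}, so that $\PP(\mathcal E^c)\le1/(64K)$.

Now use Lemma~\ref{l:chain} with
\[d(v,v')=\big(w(\beta v')-w(\beta v)\big)\,\one\{|\beta_0v|\le R,\ |\beta_0v'|\le R\}.\]
If $v$ and $v'$ differ only at $j$, Taylor's formula and \eqref{w1} give $|d(v,v')|\le C(e(v)|\beta_j|+|\beta_j|^{k+1})$. On $\mathcal E$, the sum of $d$ along the chain equals $w(\beta V^p)-w(\beta V^0)$. By \eqref{w0}, this is $-W$ up to an error $C(e(V^0)+e(V^p))$. With Lemma~\ref{l:trunc}, we obtain
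\begin{align*}
\|\Delta\|_\Sigma^2\le2\,\E[|W|^2\one_{\mathcal E}]&\le CH^2+C\sum_j\big(H^2|\beta_j|^2+|\beta_j|^{2k+2}\big)\\
&\le CH^2+C\|\beta_0\|_\infty^{2k}+C\Big(H^2+\max_j|\Delta_j|^{2k}\Big)\|\Delta\|_\Sigma^2 .
\end{align*}
If $H$ is below a small constant, the last term can be absorbed on the left. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:beta}]
Combine Theorems~\ref{t:hell} and \ref{t:stab}. In the binary case take $k\ge1/(2a)$, so that $\|\beta_0\|_\infty^k\le n^{-1/2}\le\epsilon_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}: lower bounds}

In this subsection and the next, $M_G(z)=\int\ell(z+\xi)\,dG(\xi)$. This function is holomorphic in $\mathbb S=\{|\Im z|<\pi\}$, and it is bounded on each smaller strip uniformly in $G$. Summing a geometric series gives
\begin{equation}\label{gen}
\sum_{l\ge0}z^l\int\ell^{\,l+1}\,dG^x=\frac{M_G(x+\log(1-z))}{1-z},\qquad|z|<1 .
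\end{equation}
We construct alternatives by warping the argument of the mean curve.

\begin{lemma}\label{l:warp}
Let $\tau$ be entire and real on $\R$, with $|\tau(0)|\le1$ and $|\tau'-1|\le1/4$ on $\overline{\mathbb S}$. Then $\ell(\tau/2)=M_G$ for some $G\in\GG_0$.
\end{lemma}

Let $\beta$ have $s$ entries equal to $b$ and the others zero. We take $s=1$ in (i). In (ii) we take $b=b_n$ and $s=\lceil2b^{-2}\rceil$. The values of $\beta V$ lie in a lattice $x_*+b\mathbb Z$. Define
\[\theta_k(z)=x_*+\frac1{c_k}\int_{x_*}^z\sin^{2k}\frac{\pi(y-x_*)}b\,dy,\qquad c_k=4^{-k}\binom{2k}k\ge\frac1{2k+1}.\]
Since $c_k$ is the mean of $\sin^{2k}$, we have $\theta_k(x+\zeta)=x+O(\zeta^{2k+1})$ at every lattice point $x$. By monotonicity, $|\theta_k(y)-y|\le b$ on $\R$.

The $t_j$ are distinct modulo $b$. So there is a real trigonometric polynomial $T$ of period $b$ with $T(x_*-t_j)=t_j$ for all $j$. When $m=1$ we take $T$ constant. Put $\theta(z)=\theta_k(z+T(z))$. Then $\theta(x-t_j+\zeta)=x+O(\zeta^{2k+1})$ at every lattice point. On $\overline{\mathbb S}$ we have $|\theta'|\le1/(4\delta)$, where
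\[\delta=e^{-Ck}\ \text{ in case (i)},\qquad\delta=\frac{e^{-2\pi^2k/b}}{4(2k+1)}\ \text{ in case (ii)}.\]
For large $k$, Lemma~\ref{l:warp} gives $G,G'\in\GG_0$ with $M_{G'}(z)=\ell(z/2)$ and $M_G(z)=M_{G'}(z-\delta\theta(z))$. We compare $(\beta,G)$ with $((1-\delta)\beta,G')$. Both pairs lie in the relevant class, and their coefficients are at distance at least $c\delta$.

For every lattice point $x$ and every $j$,
\begin{equation}\label{jet}
M_G(x-t_j+\zeta)-M_{G'}\big((1-\delta)x-t_j+\zeta\big)=O(\zeta^{2k+1}).
\end{equation}
By \eqref{gen}, the conditional moments of each $F_j(\varphi)$ given $V$ agree up to order $2k+1$ under the two parameters. By partial fractions in $e^\varphi$, a product $\prod_jF_j^{\alpha_j}$ is a linear combination of the powers $F_j^l$ with $0\le l\le\alpha_j$. So the joint moments also agree up to total degree $2k+1$.

In case (i), take $k=\lceil\log n/\log\log n\rceil$. Lemma~\ref{l:herm} gives $H^2\le C^k/(2k)!=n^{-2+o(1)}$, while $\delta\ge n^{-C/\log\log n}$.

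In case (ii), for $|\zeta|\le cb$ we have $|\sin(\pi\zeta/b)|\le1$, so the left side of \eqref{jet} is at most $Ck\delta$ in modulus. By \eqref{gen} and Cauchy's inequalities, the moments of order $l$ differ by at most $k\delta(C/b)^l$. Let $2k\sim a\log n/\log\log n$. Since $b\sqrt k\to\infty$, Lemma~\ref{l:herm} gives
\[H^2\le\frac{\delta^2(C/b)^{Ck}}{(2k)!}=n^{-a(1+2\pi^2/\nu)+o(1)},\qquad\delta=n^{-\pi^2a/\nu+o(1)}.\]
Put $a_0=\nu/(2\pi^2+\nu)$, so that
\begin{equation}\label{a0}
\gamma=\pi^2a_0/\nu=(1-a_0)/2 .
\end{equation}
For $a$ slightly larger than $a_0$, we have $nH^2\to0$ and $\delta n^{\gamma+\iota}\to\infty$.

In both cases $nH^2\to0$, so the total variation distance between the two laws of $\DD$ tends to zero. Le Cam's two-point argument gives the lower bounds. \qed

\subsection{Proof of Theorem~\ref{t:sharp}: upper bound}

The constant $\pi^2$ comes from the following interpolation inequality.

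\begin{lemma}\label{l:interp}
Let $\mathcal Z\subset\mathbb S\setminus\R$ have no accumulation point in $\mathbb S$, and fix $R>0$ and $\iota\in(0,1)$. There are a compact set $\mathcal K$ with $[-R,R]\subset\mathcal K\subset\mathbb S\setminus\mathcal Z$ and a constant $C$ such that the following holds for all small $b$ and all $k\ge1$.

Let $b'=(1+\iota)b$ and $x_j\in[jb',jb'+b]$ for $j\in\mathbb Z$. Let $w$ be holomorphic near $\mathcal K$, with $|w|\le1$ on $\mathcal K$. If its Taylor coefficients of order less than $k$ at each $x_j\in\mathcal K$ are bounded by $\vartheta$, then
\[\sup_{[-R,R]}|w|\le b^{-Ck}e^{25\iota k/b}\big(\vartheta+e^{-\pi^2k/b}\big).\]
\end{lemma}

Here $\epsilon_n=n^{-1/2+o(1)}$. By Theorem~\ref{t:hell}, it suffices to consider deterministic sequences $(\beta_0,G_0)\in\BB(\nu)\times\GG_0$ and $(\beta,G)$ with $H\le C_1\epsilon_n$, and to prove that $\|\Delta\|_2\le n^{-\gamma+o(1)}$. We may pass to subsequences, and constants may depend on the subsequence. Translating $G$ and $G_0$, we assume $t_1=0$. We write $b=b_n$.

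\paragraph{Step 1: a conjugating map.}
We may assume that $G_0$ converges to a law $G_*$. Choose $v_*$ with $|\beta_0v_*|\le R$ and $e(v_*)\le2H$. Put $\tilde G=G^{\Delta v_*}$ and $y(v)=\beta v-\Delta v_*$, so that $G^{\beta v}=\tilde G^{y(v)}$. By Lemma~\ref{l:weak}, $\tilde G\to G_*$ weakly. Hence $M=M_{\tilde G}$ and $M_0=M_{G_0}$ converge to $M_*=M_{G_*}$ locally uniformly on $\mathbb S$.

Let $\mathcal Z$ be the zero set of $M_*'$. It does not meet $\R$, where $M_*'>0$. Near any compact subset of $\mathbb S\setminus\mathcal Z$ and for large $n$, Rouch\'e's theorem gives a unique holomorphic $\tau$ close to the identity such that
\[M\circ\tau=M_0 .\]
Moreover, $\tau(z)\to z$ and $\tau'(z)\to1$ uniformly on that subset. Fix $\iota$, take $\mathcal K$ from Lemma~\ref{l:interp}, and let $I$ be a compact interval whose interior contains $\mathcal K\cap\R$.

\paragraph{Step 2: information at one design point.}
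Let $x=\beta_0v\in I$, $y=y(v)$, and suppose that $e(v)\le n^{-1/4}$. Apply Lemma~\ref{l:herm}, and \eqref{gen} with $z=1-e^\zeta$. The Taylor coefficient of order $l$ of $\zeta\mapsto M_0(x+\zeta)-M(y+\zeta)$ is then at most $C^{l+1}\sqrt{l!}\,e(v)$ in modulus.

The case $l=0$ and the monotonicity of $M$ show that $y-x\to0$ uniformly. The divided difference of $M$ between $\tau(x+\zeta)$ and $y+\zeta$ is therefore $M_*'(x+\zeta)+o(1)$. It is holomorphic and bounded away from zero on a fixed disc around $\zeta=0$. Dividing by it and using Cauchy's inequalities, we find
\begin{equation}\label{tau}
\tau(x+\zeta)-y-\zeta=\sum_{l\ge0}d_l\zeta^l,\qquad|d_l|\le C^{l+1}\sqrt{l!}\,e(v).
\end{equation}

\paragraph{Step 3: choice of nodes.}
The variable $X_0$ is a sum of independent terms bounded by $b\to0$, and its variance lies in $[c,1]$. By the central limit theorem, it falls on each side of $I$ with probability at least $c$.

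Replace the active coordinates of $V$, one at a time, by those of an independent copy. Each of the at most $s_0+1$ vectors obtained has the law of $V$, and $X_0$ moves by at most $b$ at each step. With probability at least $c^2$ this path crosses $I$, and it then visits every closed subinterval of length $b$. Each such subinterval therefore has probability at least $c^2/(s_0+1)$ under the law of $X_0$.

It follows that every interval $[jb',jb'+b]\subset I$ contains a point $x_j=\beta_0v_j$ with $e(v_j)\le C\sqrt{s_0}\,H\le n^{-1/2+o(1)}$. For the other $j$, put $x_j=jb'$.

\paragraph{Step 4: interpolation.}
Apply Lemma~\ref{l:interp} to $w=\tau'-1$ with $k=\lfloor a_0\log n/\log\log n\rfloor$. By \eqref{tau} and \eqref{a0}, we may take
\[\vartheta=C^k\sqrt{k!}\,n^{-1/2+o(1)}=n^{-\gamma+o(1)}.\]
Also $e^{-\pi^2k/b}=n^{-\gamma+o(1)}$, $b^{-Ck}=n^{o(1)}$ and $25a_0/\nu<2$. Thus $|\tau'-1|\le n^{-\gamma+2\iota}$ on $[-R,R]$ for large $n$. Combining this with the case $l=0$ of \eqref{tau} gives
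\[|\Delta V-\Delta v_*-\Re\tau(0)|\le Ce(V)+Rn^{-\gamma+2\iota}\quad\text{on }\mathcal A\cap\{e(V)\le n^{-1/4}\}.\]
The complement of this event has probability at most $1/(4K)$ for large $n$. Lemma~\ref{l:trunc} yields $\|\Delta\|_2\le C(H+n^{-\gamma+2\iota})$. Since $\gamma<1/2$ and $\iota$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{p:probit}}

Only the first covariate matters; call it $v$. Let $g_0$ be the standard normal density, and let $a$ be smooth and compactly supported with $\int a=0$. For small $t$, let $p_t(y|v)$ correspond to the coefficient $1+t$ and the density $g_0+ta$. Then
\[p_t=p_0+t(\dot p+Sa)+O\big(t^2N_\sigma(y)e^{C|y|}\big),\qquad Sa=\int N_\sigma(y-\Phi(v+\xi))\,a(\xi)\,d\xi,\]
where $\dot p$ is the derivative with respect to the coefficient. Since $p_0\ge cN_\sigma e^{-C|y|}$, we get $H\le|t|\,\|(\dot p+Sa)/p_0\|_{L^2(\PP_0)}+O(t^2)$. It suffices to show that $\dot p/p_0$ is in the closure of the functions $Sa/p_0$.

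Let $\psi\in L^2(\PP_0)$ be orthogonal to all of them. By the Cauchy--Schwarz and Cauchy inequalities,
\[\int\psi(v,y)N_\sigma(y-z)\,dy=\sum_{k\ge0}c_k(v)z^k,\qquad\int_{-1}^1|c_k|\le C2^{-k}.\]
If $c_k=0$ for all $k\ge1$, then $\int\psi\dot p\,dy=0$ and we are done. Otherwise let $k\ge1$ be the smallest index with $c_k\ne0$.

Put $U_l(\xi)=\int_{-1}^1c_l(v)\Phi(v+\xi)^l\,dv$. By orthogonality $\sum_{l\ge1}U_l$ is constant, and it tends to zero at $-\infty$. Hence $|U_k(\xi)|\le C\Phi(\xi+1)^{k+1}$ on $\R$. The function $\Phi(z)e^{z^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{zs-s^2/2}ds$ is bounded for $\Re z\le1$. So $E(z)=e^{kz^2/2+kz}U_k(z)$ is bounded for $\Re z\le0$, and it decays faster than any exponential on the negative axis.

Apply the Phragm\'en--Lindel\"of principle to $e^{-Nz}E(z)$, first in the two quadrants and then in the half-plane. This bounds it independently of $N>0$, so $E=0$. Thus $U_k'=0$. Up to a reflection, $U_k'$ is the convolution of $c_k$ with the probability density $(\Phi^k)'$. The Fourier transform of $c_k$ therefore vanishes near zero. It is entire, so $c_k=0$, a contradiction. \qed

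\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arga\~naraz, F. and Escanciano, J.~C. (2025). Debiased machine learning for unobserved heterogeneity: high-dimensional panels and measurement error models. arXiv:2507.13788.

Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Butler, S.~M. and Louis, T.~A. (1997). Consistency of maximum likelihood estimators in general random effects models for binary data. \emph{Ann. Statist.} 25.

Caillebotte, A., Kuhn, E. and Lemler, S. (2025). Estimation and variable selection in high dimension in nonlinear mixed-effects models. arXiv:2503.20401.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43.

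Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78.

Davezies, L., D'Haultf{\oe}uille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. Preprint.

Davidian, M. and Gallant, A.~R. (1993). The nonlinear mixed effects model with a smooth random effects density. \emph{Biometrika} 80.

Ghosal, S., Ghosh, J.~K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.

Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. \emph{Ann. Statist.} 27.

Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. \emph{Electron. J. Stat.} 15.

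Lai, T.~L. and Shih, M.-C. (2003). Nonparametric estimation in nonlinear mixed effects models. \emph{Biometrika} 90.

Lee, J., Chae, M. and Martin, R. (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Mallet, A. (1986). A maximum likelihood estimation method for random coefficient regression models. \emph{Biometrika} 73.

Martinelli, J., Rebai, I., Haas, D.~W. and Bertrand, J. (2026). Joint Bayesian inference of genetic effect sizes and PK parameters in nonlinear mixed-effects models. arXiv:2604.14364.

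McCulloch, C.~E. and Neuhaus, J.~M. (2011). Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. \emph{Statist. Sci.} 26.

Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134.

Naveau, M., Delattre, M. and Sansonnet, L. (2024). Posterior contraction rates in a sparse non-linear mixed-effects model. arXiv:2405.01206.

Naveau, M., Kon Kam King, G., Rincent, R., Sansonnet, L. and Delattre, M. (2022). Bayesian high-dimensional covariate selection in non-linear mixed-effects models using the SAEM algorithm. arXiv:2206.01012.

Nickl, R. (2023). \emph{Bayesian Non-linear Statistical Inverse Problems}. EMS Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
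\par}

\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{l:den}}

We discretize $G_0$ by matching moments, as in Ghosal and van der Vaart (2001). Take $r=C\log n$ such that $\PP(|X_0|>r)+G_0(\R^q\setminus[-r,r]^q)\le n^{-3}$.

For $|x|\le r$, consider the $L^1$-valued map $\xi\mapsto N_\sigma(\cdot-F(x+\xi))$. By Assumption~\ref{a:reg}, it is holomorphic on the polydisc of radius $r^{-C}$ around each point of $[-r,r]^q$. Its norm there is $\exp(|\Im F|^2/2\sigma^2)\le2$. Partition $[-r,r]^q$ into cubes of side at most $cr^{-C}$. On each cube, the Taylor polynomial of degree $N=\lceil C\log n\rceil$ approximates the map within $n^{-3}$.

By Carath\'eodory's theorem, the restriction of $G_0$ to a cube can be replaced by a measure on at most $(N+1)^q+1$ points of the closed cube, with the same moments up to degree $N$. Move the mass outside $[-r,r]^q$ to the origin. The resulting law $G^*$ has at most $J_n=(\log n)^\kappa$ atoms, which defines $\kappa$. It satisfies $\|P_{\beta_0,G^*}-P_{\beta_0,G_0}\|_{L^1}\le Cn^{-3}$.

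Let $\mathcal N$ be the set of parameters with the support of $\beta_0$ and the number of atoms of $G^*$, whose coefficients, atoms and weights are within $p^{-C}$ of those of $(\beta_0,G^*)$. By \eqref{lip}, their laws are within $n^{-2}$ of the truth in $L^1$. Each coefficient, atom and weight costs a factor at least $p^{-C}$ in prior mass, and $\pi_p(0)\ge1/2$. Hence $\Pi(\mathcal N)\ge p^{-C(s_0+J_n)}$.

The mixture of the laws of $\DD$ under $\Pi(\cdot\mid\mathcal N)$ is within $1/n$ of $\PP_0$ in $L^1$. Its likelihood ratio is therefore at least $1/2$ with $\PP_0$-probability at least $1-2/n$. On that event, $\int\Lambda_n\,d\Pi\ge\Pi(\mathcal N)/2$. \qed

\subsection{Proof of Lemma~\ref{l:coord}}

Let $\mathcal U$ be the space of functions $P(F)e^{-|F|^2/4\sigma^2}$, where $P$ is a polynomial. Each function $P(y)e^{-|y|^2/4\sigma^2}$ is a linear combination of the derivatives $(\partial^\alpha N_\sigma)*N_\sigma$. So each $u\in\mathcal U$ can be written $u(\varphi)=\E\psi(F(\varphi)+\varepsilon)$ with $\psi$ bounded. Then $M_G(x)=\int\psi\,p_{G,x}$, which gives (b).

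Put $W=D(F)^{2k+2}$ if Assumption~\ref{a:rat} holds, and $W=1$ otherwise. Under that assumption, the chain rule shows that $\partial_l$ maps $D(F)^r\mathcal U$ into $D(F)^{r-2}\mathcal U$ for $r\ge2$. The derivatives of order at most $k+1$ of elements of $W\mathcal U$ therefore lie in $\mathcal U$. So (b) and (c) hold for every $u$ with coordinates in $W\mathcal U$, and it remains to obtain (a).

We claim that if $a\in L^1(\R^q)$ and $\int ua=0$ for all $u\in W\mathcal U$, then $a=0$. The image under $F$ of the signed measure $We^{-|F|^2/4\sigma^2}a\,d\varphi$ has Gaussian tails and zero moments, so it vanishes. By Assumption~\ref{a:id}, $F$ is injective on a Borel set of full measure, so the measure itself vanishes. Finally, $W\ne0$ almost everywhere by analyticity. This proves the claim.

Let $G_0\in\GG_0$ have density $g$, and let $|x|\le R+2$, $|z|=1$ and $0\le r\le2R+4$. Apply the claim to $a=[g(\cdot-x-rz)-g(\cdot-x)]/r$, read as $-z^\top\nabla g(\cdot-x)$ when $r=0$. This function is not zero, because a probability density is not translation invariant. So some scalar $u\in W\mathcal U$ satisfies
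\[\int_0^1\!\!\int z^\top\nabla u(x+srz+\xi)\,dG_0(\xi)\,ds\ne0 .\]
The left side is continuous in $(G_0,x,z,r)$, which ranges over a compact set. Finitely many functions therefore suffice. Taking them as the coordinates of $u$, we get
\[|M_{G_0}(x)-M_{G_0}(x')|\ge c|x-x'|\qquad\text{for }|x|,|x'|\le R+2,\ G_0\in\GG_0 .\]
Each derivative of $M_{G_0}$ is bounded on this ball, uniformly in $G_0$.

For $|x_i|\le R+1$, let $A_i$ be the pseudo-inverse of the Jacobian of $M_{G_0}$ at $x_i$. By the inverse function theorem, $A_iM_{G_0}$ is invertible on a ball of uniform radius around $x_i$. So $\Psi_i=(A_iM_{G_0})^{-1}\circ A_i$ is defined, with uniformly bounded derivatives, on a ball of uniform radius around $M_{G_0}(x_i)$. If that radius is small, the last display shows that $\Psi_i(M_{G_0}(x))=x$ whenever $|x|\le R+1$ and $M_{G_0}(x)$ is in the ball. Let the $x_i$ form a fine net, and glue the $\Psi_i$ with a partition of unity. This gives $\Psi$. \qed

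\subsection{Proof of Lemma~\ref{l:weak}}

Along a subsequence, $G_0^{x_0}$ converges in total variation to a law $G_*$ with a density. Dividing characteristic functions by that of the noise, we see that the image of $G^x$ under $F$ converges weakly to the image of $G_*$.

Let $\mathcal C\subset\R^q$ be closed, and put $\mathcal C'=F^{-1}(\overline{F(\mathcal C)})$. By Assumption~\ref{a:id}, $\mathcal C'\setminus\mathcal C$ is a null set. The portmanteau theorem gives
\[\limsup G^x(\mathcal C)\le\limsup G^x(\mathcal C')\le G_*(\mathcal C')=G_*(\mathcal C).\]
Hence $G^x\to G_*$ weakly. \qed

\subsection{Proof of Lemma~\ref{l:warp}}

On $\overline{\mathbb S}$ we have $|\Im\tau|\le5\pi/4$ and $|\Re\tau(z)|\ge\frac34|\Re z|-2$. So $M=\ell(\tau/2)$ is holomorphic near $\overline{\mathbb S}$, and it tends to $0$ and $1$ as $\Re z\to-\infty$ and $+\infty$. For real $x$, integrate $M(z)e^x/(e^z-e^x)$ around the strip. The only pole is $z=x$, and the kernel equals $-\ell(x-y)$ at $z=y\pm i\pi$. This gives
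\[M(x)=\int\ell(x+\xi)g(\xi)\,d\xi,\qquad g(\xi)=\frac1\pi\Im M(-\xi+i\pi).\]
Write $\tau(-\xi+i\pi)/2=r+it$. Then $t\in[3\pi/8,5\pi/8]$ and $|r|\ge\frac38|\xi|-1$. We have
\[\Im\ell(r+it)=\frac{\sin t}{2(\cosh r+\cos t)},\qquad|\ell'(r+it)|=\frac1{2(\cosh r+\cos t)}.\]
Hence $g>0$ and $g+|g'|\le Ce^{-3|\xi|/8}$ with an absolute constant $C$. Letting $x\to\infty$ shows that $\int g=1$. \qed

\subsection{Proof of Lemma~\ref{l:interp}}

\paragraph{Domain and weight.}
Choose $a\in(\pi-\iota,\pi)$ and $R'>R+1+\pi/\sqrt\iota$ such that $\mathcal Z$ misses the boundary of the rectangle $\mathcal R=\{|\Re z|\le R',\ |\Im z|\le a\}$. Let $z_i$ be the finitely many points of $\mathcal Z\cap\mathcal R$. For $x\in[-R,R]$, put $Q(z)=\prod_i(z-z_i)/(x-z_i)$.

Choose $\iota'>0$ such that $|Q|^{\iota'}\le e^\iota$ on $\mathcal R$. Then choose open discs around the $z_i$ on whose boundaries $|Q|^{\iota'}\le e^{-\pi^2}$. We take them so small that their closures are disjoint, interior to $\mathcal R$, and miss $\R$. These choices are uniform in $x$. Let $\mathcal K$ be $\mathcal R$ minus the discs.

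Let $\Omega\subset\mathcal K$ be obtained by moving each vertical side inwards by $O(b)$, so that it passes midway between two consecutive nodes. Consecutive nodes are at least $\iota b$ apart. With $N=k/b$, define the entire function
\[W(z)=e^{-\iota N(z-x)^2}Q(z)^{\lceil\iota'N\rceil}.\]
Then $W(x)=1$ and $|W|\le Ce^{11\iota N}$ on $\mathcal R$. On the vertical sides of $\Omega$ and on the boundaries of the discs, $|W|\le Ce^{(11\iota-\pi^2)N}$.

\paragraph{Nodal function.}
Let $B(z)=\prod_{|j|\le b^{-2}}\tanh(\pi(z-x_j)/4a)$. It has modulus one on $\Im z=\pm a$, and its zeros in $\mathcal R$ are the nodes. The function $t\mapsto-\log\tanh(\pi t/4a)$ is decreasing on $(0,\infty)$ and has integral $\pi a/2$. The $l$-th node on either side of a real point is at distance $lb'+O(b)$ from it. Comparing sums with integrals gives
\[|B(x)|\le b^{-C}e^{-\pi a/b'},\qquad|B(z)|\ge b^{C}e^{-\pi a/b'},\]
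for every $z\in\mathcal R$ at distance at least $\iota b/6$ from the nodes. For the second bound, the two factors nearest to $\Re z$ are at least $cb$ in modulus, and for the others we use $|\tanh(r+it)|\ge|\tanh r|$ when $|t|\le\pi/4$. Note also that $\pi a/b'\ge(\pi^2-14\iota)/b$.

\paragraph{Residue formula.}
We may assume that $x$ is not a node. For $x_j\in\Omega$, let $w_j$ be the Taylor polynomial of $w$ of degree $k-1$ at $x_j$. Let $\Gamma_j$ be the circle around $x_j$ of radius $\iota b/6$ or $\iota b/3$, chosen to be at distance at least $\iota b/12$ from $x$. On and inside $\Gamma_j$ we have $|w_j|\le2\vartheta$. The residue of $wW/(B^k(z-x))$ at $x_j$ is unchanged when $w$ is replaced by $w_j$. Hence
\[w(x)=\frac{B(x)^k}{2\pi i}\bigg[\oint_{\partial\Omega}\frac{wW\,dz}{B^k(z-x)}-\sum_j\oint_{\Gamma_j}\frac{w_jW\,dz}{B^k(z-x)}\bigg]+\sum_jw_j(x)\one\{x\text{ is inside }\Gamma_j\}.\]
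The horizontal sides contribute at most $b^{-Ck}e^{(25\iota-\pi^2)N}$. The rest of $\partial\Omega$ contributes at most $b^{-Ck}e^{(11\iota-\pi^2)N}$. The $O(1/b)$ remaining terms contribute at most $b^{-Ck}e^{11\iota N}\vartheta$ in total. \qed

\section{Useful lemmas}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B\arabic{lemma}}

\begin{lemma}\label{l:trunc}
If $\E|W|^4\le K'(\E|W|^2)^2<\infty$ and $\PP(\mathcal E^c)\le1/(4K')$, then $\E|W|^2\le2\,\E[|W|^2\one_{\mathcal E}]$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $\E[|W|^2\one_{\mathcal E^c}]\le\frac12\E|W|^2$.
\end{proof}

The next lemma uses the forward--backward martingale decomposition of Lyons and Zheng, in the discrete form of Naor et al.\ (2006).

\begin{lemma}\label{l:chain}
Let $V^0,\dots,V^p$ be a stationary reversible Markov chain on a finite set, and let $d$ be $\R^q$-valued with $d(v,v')=-d(v',v)$. For a universal constant $C$,
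\[\E\max_{T\le p}\Big|\sum_{t<T}d(V^t,V^{t+1})\Big|^2\le Cp\,\E|d(V^0,V^1)|^2 .\]
\end{lemma}
\begin{proof}
Let $\bar d(v)=\E[d(v,V^1)\mid V^0=v]$. The variables $D_t=d(V^t,V^{t+1})-\bar d(V^t)$ are martingale differences. By reversibility, so are $D'_t=d(V^{t+1},V^t)-\bar d(V^{t+1})$ in reversed time. We have
\[2\sum_{t<T}d(V^t,V^{t+1})=\sum_{t<T}(D_t-D_t')+\bar d(V^0)-\bar d(V^T).\]
Apply Doob's inequality to the two martingales, and bound $\max_T|\bar d(V^T)|^2$ by the sum over $T$.
\end{proof}

The last lemma is the usual Hermite comparison between moments and Gaussian mixtures; see Wu and Yang (2020).

\begin{lemma}\label{l:herm}
Let $U,U'$ take values in $[0,1]^m$, and put $\mu_\alpha=\E U^\alpha-\E U'^\alpha$. Let $p,p'$ be the convolutions of their laws with $N_\sigma$. For a constant $C$ depending only on $m$ and $\sigma$,
\[|\mu_\alpha|\le C^{|\alpha|}\sqrt{\alpha!}\;h(p,p'),\qquad h(p,p')\le\sum_{|\alpha|\ge1}\frac{C^{|\alpha|}|\mu_\alpha|}{\sqrt{\alpha!}} .\]
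\end{lemma}
\begin{proof}
Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials, evaluated at $y/\sigma$. By Gaussian hypercontractivity, their $L^4(N_\sigma)$ norms are at most $3^{|\alpha|/2}\sqrt{\alpha!}$. Their generating function gives
\[\mu_\alpha=\sigma^{|\alpha|}\int\mathrm{He}_\alpha\,(p-p'),\qquad\frac{p-p'}{N_\sigma}=\sum_\alpha\frac{\mu_\alpha\mathrm{He}_\alpha}{\sigma^{|\alpha|}\alpha!}.\]
Both $p/N_\sigma$ and $p'/N_\sigma$ lie between $e^{-C(1+|y|)}$ and $e^{C(1+|y|)}$. The Cauchy--Schwarz inequality therefore gives
\[|\mu_\alpha|\le C\sigma^{|\alpha|}h(p,p')\|\mathrm{He}_\alpha\|_{L^4(N_\sigma)},\qquad h(p,p')^2\le\int\frac{(p-p')^2}{p'}\le C\Big\|\frac{p-p'}{N_\sigma}\Big\|^2_{L^4(N_\sigma)}.\]
The two claims follow.
\end{proof}

\end{document}
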